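# Maximum Lateness with Release Dates and Family Setup Times: An Approximation Scheme for a Fixed Number of Machines with Slightly Shorter Setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely the maximum lateness can be minimized in polynomial time when jobs have release dates, due dates, and family setup times. Errors are measured in units of Δ, the longest time that the optimal value allows any job to spend in the shop. Consider a fixed number of machines, arranged as a single machine, as unrelated parallel machines, or as a hybrid flow shop. For every fixed ε > 0, we find in polynomial time a schedule within εΔ of the original optimum, provided that its setups may be shortened by the fraction ε. Processing times are unchanged, and the number of families and the length of the horizon are arbitrary. This yields a polynomial-time approximation scheme, with no shortening, for the delivery-time version. The error εΔ cannot be achieved with the original setups unless P = NP. On a single machine, error (1 + ε)Δ is then attainable, while error (1 − ε)Δ is NP-hard even for unit processing and setup times. On m ≥ 3 parallel machines with eligibility restrictions, error (m − 2 − ε)Δ is NP-hard.

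(*Scheduling; Maximum Lateness; Family Setup Times; Approximation Schemes; Parallel Machines; Flow Shops*)

## 1. Introduction

A shop with setups gains capacity by holding orders until they can be batched, and it risks late deliveries by doing so. In a busy shop, the two effects work on different time scales. An order may be present for a week, whereas capacity lost to unnecessary setups can delay orders for months. It is therefore not clear that a long horizon can be planned efficiently with an error that is small relative to the lead time of a single order.

Schutten, van de Velde and Zijm (1996) modeled this conflict as the single-machine problem $1|r_j,s_f|L_{\max}$ and solved it by branch-and-bound. Their lower bound rests on identifying setups that separate the earlier jobs of a family from the later ones. They were motivated by shops with several stages and parallel machines, and they closed by asking how far their strategy extends. We show that separating families in time leads to worst-case guarantees, both for their problem and for several machines.

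We use the following model. There are $m$ machines, available from time 0 and partitioned into stages. Each of $n$ jobs $J_j$ has a release date $r_j\ge0$, a due date $d_j$, and a family $f(j)$. It visits a given nonempty set of stages in increasing order and may wait between them. At each of these stages it needs one uninterrupted *operation* on one eligible machine, which takes time $p_{ij}>0$ on machine $i$. A machine does one thing at a time. Before an operation of family $f$, machine $i$ needs a setup of length $s_{if}\ge0$, unless its previous operation also belongs to $f$. The setup may take place before the job arrives. The operations between two successive setups on a machine form a *batch*. All data are integers.

This is a *hybrid flow shop*. One stage gives unrelated parallel machines, and $m=1$ gives $1|r_j,s_f|L_{\max}$. The objective is to minimize $L_{\max}=\max_j(C_j-d_j)$, where $C_j$ is the completion time of $J_j$. We write $L^*$ for the optimal value.

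Since $L^*$ may be zero or negative, we measure errors against the *longest lead time*

$$\Delta=\max_j\,(d_j+L^*-r_j).$$

This quantity does not change when all due dates are shifted equally. Two special cases are familiar.

- If $d_j=r_j$, then the objective is the maximum flow time and $\Delta=L^*$.
- If $d_j=-q_j$ for delivery times $q_j\ge0$, then $\Delta\le L^*$. Here $L^*$ is at least the length of the whole schedule, so an error of $\varepsilon\Delta$ can be far smaller than the customary error of $\varepsilon L^*$.

The single-machine problem is strongly NP-hard without setups (Lenstra, Rinnooy Kan and Brucker 1977) and also without release dates (Cheng, Ng and Yuan 2003, strengthening Bruno and Downey 1978). For delivery times, there are polynomial-time approximation schemes without setups (Hall and Shmoys 1992) and without release dates (Woeginger 1998). For the makespan, Hall (1998) gives a scheme for flow shops with a fixed number of machines and no setups. Jansen, Klein, Maack and Rau (2018) and Jansen, Maack and Mäcker (2018) study the makespan on parallel machines with setups but without release dates.

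For the maximum flow time, approximation schemes are known for a fixed number of unrelated machines without setups (Mastrolilli 2004) and for broadcast scheduling, which resembles the case of unit setups and zero processing times (Im and Sviridenko 2013). For a single machine with setups, Divakaran and Saks (2011) prove NP-hardness and give an online algorithm with a constant competitive ratio. We know of no earlier approximation scheme for the maximum lateness with release dates and an arbitrary number of families.

Our main result is Theorem 1. For fixed $m$ and $\varepsilon$, we obtain $L_{\max}\le L^*+\varepsilon\Delta$ in polynomial time if our schedule may use the setup times $(1-\varepsilon)s_{if}$. This is resource augmentation in the sense of Kalyanasundaram and Pruhs (2000), applied to the setups only. For delivery times and fixed $m$, it implies an approximation scheme with no augmentation.

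We then ask what happens when the setups cannot be shortened. On a single machine, the error $(1+\varepsilon)\Delta$ is attainable (Theorem 2), and the error $(1-\varepsilon)\Delta$ is NP-hard (Theorem 3). On $m\ge3$ parallel machines with eligibility restrictions, the error $(m-2-\varepsilon)\Delta$ is NP-hard (Theorem 4). Thus, for any fixed number of machines, an arbitrarily small percentage reduction in setup times removes a computational barrier that grows at least linearly with that number.

The obstacle to dynamic programming is that each family links its past to its future through its current batch, and there are too many families to remember. We therefore cut almost every family at regular intervals. Unlike the separating setups of Schutten et al., these cuts need not be present in an optimal schedule. We stagger them so that their cost is small on every machine and in every part of the horizon. Periodic cutting goes back to the shifting strategy of Hochbaum and Maass (1985), and the staggering uses the moving-knife argument of Dubins and Spanier (1961). Assigning operations to short intervals and then sliding successive stages apart follows Hall (1998).

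In §2, we introduce plans and cuts and give the dynamic program. In §3, we derive the approximation algorithms. Section 4 contains the hardness results, and §5 lists the questions that remain.

## 2. Plans and Cuts

### 2.1. Preliminaries

For a trial value $L$, let $\Delta(L)=\max_j(d_j+L-r_j)$. A *test with error* $c$ either returns a schedule with $L_{\max}\le L+c\Delta(L)$ or fails, and it may fail only if $L<L^*$.

It suffices to construct such a test. The integer $L$ with $\Delta(L)=0$ is below $L^*$, and the test succeeds at the value of any integral schedule. Binary search between these values finds an integer $L$ at which the test succeeds and for which $L-1<L^*$. Since $L^*$ is an integer, we obtain a lower bound $L\le L^*$ and a schedule of value at most $L+c\Delta(L)\le L^*+c\Delta$.

In §§2 and 3, we fix $L$ and scale time so that $\Delta(L)=1$. We put $D_j=d_j+L\le r_j+1$. If $L\ge L^*$, then some schedule $\sigma$ meets the deadlines $D_j$, and it processes each $J_j$ entirely within $[r_j,r_j+1]$. We allow redundant setups in a schedule, since they can be replaced by idle time.

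Finally, we choose $\delta$ such that $1/\delta$ is an integer and $1/\delta\ge15m$, and we put $K=m/\delta$.

### 2.2. Plans

Suppose that the jobs of each family are partitioned into *groups*. An operation belongs to the group and the family of its job.

A *plan* specifies on each machine a sequence of operations, called *marks*, with increasing start times $t_a$. The sequence begins with a dummy mark at time 0, which has length 0 and a family of its own. The interval between the start times of consecutive marks $a$ and $b$ is a *gap*. Every unmarked operation is assigned to a gap, and every operation is on an eligible machine.

Let $O$ be the set of operations assigned to the gap $(a,b)$ on machine $i$. The *load* of this gap is

$$p_{ia}+\sum_{o\in O}p_{io}+\sum_G s_{i,f(G)}+\chi\,s_{i,f(b)}.\tag{1}$$

Here $G$ ranges over the groups that meet $O$ and whose family is neither $f(a)$ nor $f(b)$. We put $\chi=0$ if $a$, $b$ and all of $O$ belong to one family, and $\chi=1$ otherwise.

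The *nominal start* of $a$, and of each operation in $O$, is $t_a$. Adding the processing time gives the nominal completion. The plan has *tolerance* $\eta$ if it satisfies two conditions.

**(P1)** Every gap is at least as long as its load, and every gap with $O\neq\emptyset$ has length at most $\eta$.

**(P2)** The first operation of each $J_j$ has nominal start at least $r_j-\eta$. Each later operation has nominal start at least the nominal completion of its predecessor minus $\eta$. The last operation has nominal completion at most $D_j+\eta$.

**Lemma 1.** *A plan with tolerance $\eta$ yields a feasible schedule with $C_j\le D_j+2(m+1)\eta$ for all $j$.*

**Proof.** Fill each gap $(a,b)$ from its start. First process $a$ and the operations of family $f(a)$. Next process the groups counted in (1), each after a setup. If $\chi=1$, finish with a setup for $f(b)$ and the remaining operations of that family.

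By (P1), everything fits, and each operation starts between 0 and $\eta$ after its nominal start. Release dates, precedence constraints, and deadlines are therefore violated by at most $2\eta$. Delaying all machines of stage $k$ by $2k\eta$ repairs the first two kinds of violation and adds at most $2m\eta$ to each completion time. □

Conversely, a schedule gives a plan. Divide time into *blocks* $[k\delta,(k+1)\delta)$. On each machine, mark the first and the last operation that start in each block, and keep their start times. Assign every other operation to the gap in which it lies. We call the result the *skeleton* of the schedule. Each of its nonempty gaps lies within one block. Apart from the dummy, each machine has at most $3/\delta$ marks in any unit interval.

**Observation 1.** *Suppose that a schedule meets its deadlines, and that any two operations of one batch that start in the same block belong to the same group. Then its skeleton has tolerance $\delta$. The second condition always holds if the groups are the families.*

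**Proof.** An operation of a group counted in (1) lies in a batch that contains neither $a$ nor $b$. This batch and its setup lie in the gap, and by assumption the batch meets no other group. If $\chi=1$, then the setup of the batch of $b$ also lies in the gap. This proves (P1). Each nominal start is between 0 and $\delta$ before the true start, which proves (P2). □

### 2.3. Cutting the Families

Divide the time axis into *cells* $[6k,6k+6)$ and into *epochs* $[6Ke,6K(e+1))$, for integers $k$ and $e$. An epoch consists of $K$ cells.

For a family $f$ and a cell $Q=[x,x+6)$, we define a cut point $\rho(f,Q)$. If $f$ has a job released in $[x+1,x+3)$, then the earliest such job is the *anchor*, with ties broken by index. Writing $r^*$ for its release date, we put

$$\rho(f,Q)=r^*+1+8\delta.$$

If there is no anchor, we put $\rho(f,Q)=x+1$. In both cases, $x+1\le\rho(f,Q)<x+5$. To *cut $f$ in $Q$* is to separate the *left* jobs of $f$, with $r_j\le\rho(f,Q)$, from its *right* jobs, with $r_j>\rho(f,Q)$.

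Number the families arbitrarily. A *rule* for an epoch exempts at most $K$ families and cuts every other family in exactly one cell of the epoch. We require that two consecutively numbered families are cut in the same cell unless one of them is exempt. There are thus at most $(n+1)^KK^{K+1}$ rules for an epoch. Once a rule is chosen for every epoch, two jobs of a family are in the same group if no cut separates them.

The next lemma shows that this small set of rules always contains a well-balanced one.

**Lemma 2.** *Let nonnegative weights $v_{iQ}(f)$ be given for all machines $i$, all families $f$, and all cells $Q$ of an epoch. Some rule for this epoch satisfies*

$$\sum_{f\text{ cut in }Q}v_{iQ}(f)\le\delta\sum_f v_{iQ}(f)\qquad\text{for all }i\text{ and }Q.$$

**Proof.** Normalize each nonzero function $v_{iQ}$ to total weight 1, and let $\mu_Q$ be the sum of these functions over $i$. Its total weight is at most $m=K\delta$. It suffices to give each cell $Q$ a set of families of $\mu_Q$-weight at most $\delta$.

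List the families in order and proceed in rounds. In each round, every unused cell $Q$ bids for the longest prefix of the list that has $\mu_Q$-weight at most $\delta$. A cell with the longest bid receives its prefix and becomes used. The next family, if there is one, is exempted. The prefix and the exempted family leave the list.

A round that exempts a family removes weight more than $\delta$ for every cell that took part. A cell that takes part in round $K$ has taken part in all earlier rounds, and its total weight is at most $K\delta$. Round $K$ therefore cannot exempt a family, so the list is exhausted within $K$ rounds. □

### 2.4. Finding a Plan

We state the next lemma for slightly longer windows, which we need in §3.2.

**Lemma 3.** *Let the deadlines satisfy $D_j\le r_j+3$. Suppose that the groups of some choice of rules admit a plan with tolerance $14\delta$ that has, apart from the dummies, at most $9/\delta$ marks per machine in every unit interval. Then we can find a plan with tolerance $15\delta$ whose groups are the families. This takes $c(m,\delta)\,n^{O(m^2/\delta^2)}$ arithmetic operations, for some function $c$.*

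**Proof.** *Rounding.* Let $u=\delta/(4n)$, and round each term of (1) up to a multiple of $u$. If a mark is the $k$th operation on its machine, counting unmarked operations but not the dummy, replace its start time $t$ by $\lceil t/u\rceil u+3ku$. Since $k\le n$, every mark is delayed by between 0 and $\delta$.

A gap with $q$ assigned operations grows by at least $3(q+1)u-u\ge2(q+1)u$, and its load has at most $2(q+1)$ terms. Hence the new plan has tolerance $\eta=15\delta$ even for the rounded loads. It has at most $18/\delta$ marks per machine in any unit interval. We search for a plan of this form.

*Order of the jobs.* Let $\rho_e(f)$ be the cut point of $f$ in epoch $e$, or the start of that epoch if $f$ is exempt. *Phase* $e$ consists of the jobs with

$$\rho_e(f(j))<r_j\le\rho_{e+1}(f(j)).$$

We treat the phases in increasing order. Within a phase, we treat the jobs by family number and then by index.

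A job released in epoch $e$ belongs to phase $e-1$ or phase $e$, and the rule for epoch $e$ decides which. We therefore need to visit at most $2n$ phases, and to know only the rules of the epochs that contain release dates.

Call a group *open* if some but not all of its jobs have been treated. Each family has at most one open group at a time. During phase $e$, a family with an open group is either the current family or is exempt in epoch $e$ or $e+1$. So at most $2K+1$ groups are open.

By (P2) and $m\eta\le1$, all nominal starts of $J_j$ lie in $[r_j-1,r_j+4]$. The marks and gaps used by the jobs of phase $e$ therefore lie in

$$R_e=[\,6Ke-1,\;6K(e+2)+5\,].$$

*The procedure.* We describe a nondeterministic procedure. During phase $e$, it stores the following information.

- It stores its position in the order and the needed rules for epochs $e$ and $e+1$. Each rule is guessed when first needed.
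- For each machine, it stores the marks in $R_e$ and the last mark before $R_e$. A mark is stored with its operation, its start time, and a bit telling whether it has been *claimed*. Dummies count as claimed.
- For each gap $(a,b)$ between stored marks, it stores the total time charged so far and a bit telling whether the gap has received an operation outside family $f(a)$.
- It stores at most $2K+1$ *records*. A record consists of a family and a set of stored gaps in which that family has been charged a setup.

On entering phase $e$, the procedure guesses the marks in the part of $R_e$ not covered by earlier phases. It then drops the marks that it no longer needs. It checks that each dropped mark has been claimed and that the gap following it satisfies (P1) for the rounded load.

To treat a job, the procedure takes each of its operations and either claims a stored mark for that operation or assigns the operation to a stored gap $(a,b)$ on an eligible machine. In the second case, it charges the rounded processing time to the gap. It also charges the rounded setup time, unless the family is $f(a)$ or $f(b)$, or a record shows that this setup has already been charged. It then checks (P2) for the job.

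Charged setups may be entered in records, and records may be erased at any time. The run fails if a check fails or if the charge of a gap exceeds $\eta$. After the last job, all remaining marks and gaps are checked.

*Correctness.* In a successful run, each family present in a gap $(a,b)$, other than $f(a)$ and $f(b)$, is charged at least once. The run therefore defines a plan with tolerance $\eta$ whose groups are the families. Conversely, consider the run that follows the rounded plan and keeps a record for each open group. It charges each group at most once per gap, so it succeeds.

*Running time.* The procedure stores $M=O(mK/\delta)=O(m^2/\delta^2)$ marks. For fixed $m$ and $\delta$, each mark and gap has $O(n^4)$ possible descriptions. The rules and records have $(nK)^{O(K)}2^{O(KM)}$ possible values. A search through the graph of memory states thus finds a successful run within the stated time. □

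## 3. Approximation Algorithms

We now show that suitable rules and plans exist. The rules may depend on the unknown schedule $\sigma$, because Lemma 3 searches over all of them.

### 3.1. Slightly Shorter Setups

**Theorem 1.** *Fix $m$ and $0<\varepsilon<1$. For a hybrid flow shop with $m$ machines in total, we can find in polynomial time a schedule that is feasible for the setup times $(1-\varepsilon)s_{if}$ and satisfies*

$$L_{\max}\le L^*+\varepsilon\Delta,$$

*where $L^*$ and $\Delta$ refer to the original setup times. The exponent of $n$ in the running time is $O(m^4/\varepsilon^2)$.*

**Proof.** Let $1/\delta=\lceil30(m+1)/\varepsilon\rceil$, and suppose that $\sigma$ meets the deadlines $D_j$ with the original setups. By Observation 1, its skeleton has tolerance $\delta$ when the groups are the families. We adapt this plan to the setup times $(1-\delta)s_{if}$ and to the groups of suitable rules.

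For a nonempty gap $g=(a,b)$ on machine $i$, let $\mathcal F_g$ be the set of families present in it other than $f(a)$ and $f(b)$. Put $V_g=\sum_{f\in\mathcal F_g}s_{if}$. Let $v_{iQ}(f)$ be $s_{if}$ times the number of nonempty gaps $g$ of machine $i$ in cell $Q$ with $f\in\mathcal F_g$. Apply Lemma 2 to these weights in every epoch.

Suppose that a gap receives operations of both a left job and a right job of some cut at $\rho$. In $\sigma$, the former starts before $\rho+1$ and the latter starts after $\rho$. They start in the same block, so this block lies in the cell of the cut. Consequently, a family meets at most two groups in a gap of cell $Q$, and it meets two only if it is cut in $Q$.

Now fix a machine $i$ and a cell $Q$. All sums over $g$ below range over the nonempty gaps of $i$ in $Q$. Let $X_g$ be the part of $V_g$ that comes from families cut in $Q$. Passing to the new groups and the shorter setups changes the load of $g$ by at most

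$$X_g-\delta V_g.\tag{2}$$

The gaps are disjoint and lie in $Q$, so $\sum_gV_g\le6$. Lemma 2 gives $\sum_gX_g=\kappa\sum_gV_g$ for some $\kappa$ with $0\le\kappa\le\delta$.

Change the length of each such gap by $X_g-\kappa V_g$, and keep the lengths of all empty gaps. By (2), every gap is still at least as long as its load. The changes add up to zero for each machine and cell, so they do not accumulate from one cell to the next. Within a cell, each mark moves by at most $\sum_gX_g\le6\delta$.

Every nonempty gap now has length at most $7\delta$, and (P2) holds with tolerance $13\delta$. Each machine has at most $9/\delta$ marks in any unit interval. Lemmas 3 and 1, applied to the setup times $(1-\delta)s_{if}$, give a schedule with

$$C_j\le D_j+30(m+1)\delta\le D_j+\varepsilon.$$

Since $\delta\le\varepsilon$, this schedule is feasible for the setup times in the theorem. We have a test with error $\varepsilon$, and §2.1 completes the proof. □

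**Corollary 1.** *For hybrid flow shops with a fixed total number of machines, release dates, delivery times $q_j\ge0$, and the original family setup times, minimizing $\max_j(C_j+q_j)$ admits a polynomial-time approximation scheme.*

**Proof.** Put $d_j=-q_j$, so that $\Delta\le L^*$. In the schedule of Theorem 1, multiply the start times of all operations and setups by $1/(1-\varepsilon)$. This preserves feasibility and leaves room for the original setups. The resulting value is at most $L^*(1+\varepsilon)/(1-\varepsilon)$. □

**Corollary 2.** *If the numbers of machines and of families are both fixed, then for each fixed $\varepsilon>0$ the error $\varepsilon\Delta$ is attainable in polynomial time with the original setups.*

**Proof.** Take $\delta\le\varepsilon/(30(m+1))$ so small that $K$ is at least the number of families, and exempt every family in every epoch. Apply Observation 1 and Lemmas 3 and 1. □

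### 3.2. The Original Setups on a Single Machine

With the original setup times, the cuts must not add any setups, since their total length could build up over the horizon. On a single machine, we avoid additional setups by delaying the schedule once, by about one lead time. This one delay pays for all cuts.

**Theorem 2.** *For $1|r_j,s_f|L_{\max}$ and any fixed $\varepsilon>0$, we can find in polynomial time a feasible schedule with $L_{\max}\le L^*+(1+\varepsilon)\Delta$. In particular, the maximum flow time can be approximated within $2+\varepsilon$.*

**Proof.** Take $\delta\le\varepsilon/75$, and suppose that $\sigma$ meets the deadlines $D_j$. Let $v_{1Q}(f)$ be the total processing time of the jobs of $f$ released in $Q$. All jobs released in a cell are processed within an interval of length 7. Lemma 2 therefore gives rules under which the families cut in $Q$ release at most $7\delta$ units of work in $Q$.

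Consider a cut of $f$ in $Q=[x,x+6)$ that has an anchor $J^*$, with release date $r^*$ and completion time $C^*$. Write $\rho=\rho(f,Q)$. Take each left job that follows $J^*$ in $\sigma$ out of its position and insert it directly after $J^*$. The jobs, setups, and idle time in between slide to the right. We do this for all cuts with anchors and keep all setups. No new setup is needed.

A job moved by this cut completes in $\sigma$ after $x+1$, and it is released by $\rho<x+5$. It is therefore both released and processed within $Q$. In particular, cuts in different cells do not interact, no anchor is moved, and at most $7\delta$ units of work are moved in each cell. Two consequences follow.

- Each unmoved job is delayed by between 0 and $7\delta$.
- A moved job starts no earlier than $C^*$ and completes by $C^*+7\delta$, where $C^*$ is the original completion time of its anchor.

Hence no completion time increases by more than $7\delta$.

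We claim that the left and right jobs of every cut now start more than $\delta$ apart. If the cut has an anchor, then all left jobs complete by

$$C^*+7\delta\le r^*+1+7\delta=\rho-\delta.$$

All right jobs start after $\rho$, because each is either unmoved or has been moved within a later cell. If the cut has no anchor, then all left jobs complete by $x+2+7\delta\le x+3-\delta$. All right jobs are released at or after $x+3$, and for the same reason as before they start no earlier than $x+3$. This proves the claim.

Finally, delay the whole schedule by $1+8\delta$. Each moved job now starts after $r^*+1+8\delta=\rho$, so all release dates are respected. The schedule meets the deadlines

$$D'_j=D_j+1+15\delta\le r_j+3.$$

By the claim, jobs of one family that start in the same block belong to the same group. Observation 1 and Lemmas 3 and 1, applied to the deadlines $D'_j$, give a schedule with

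$$C_j\le D'_j+60\delta\le D_j+1+\varepsilon.$$

This is a test with error $1+\varepsilon$. □

## 4. Hardness with the Original Setups

In this section, $d_j=r_j$. The objective is the maximum flow time $F_{\max}$, and an error of $c\Delta$ is a ratio of $1+c$. Time is no longer scaled.

Both reductions use families that release jobs at regular intervals. To keep up with the workload, a schedule must batch consecutive releases in pairs. There are two ways to do so, and the choice stores one bit. Changing the bit wastes half a setup. The machines have no spare capacity, so in a long enough instance there is a stretch in which no bit changes. We check a set of constraints on the bits in that stretch. Mäcker et al. (2017), building on Divakaran and Saks (2011), use a similar accumulation of setups to prove lower bounds for greedy online algorithms.

The *overhead* of a batch is its setup time plus the idle time between its first and last job. We may assume that the schedules we analyze have no empty batches.

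### 4.1. A Single Machine

We use the following theorem of Austrin, Guruswami and Håstad (2017). For each fixed integer $H\ge1$, it is NP-hard to distinguish between two kinds of $(2H+1)$-uniform hypergraphs:

- those with a *balanced* 2-coloring, in which every edge has $H$ or $H+1$ vertices of each color;
- those in which every 2-coloring has a monochromatic edge.

**Theorem 3.** *For every fixed $0<\varepsilon<1$, it is NP-hard to guarantee $L_{\max}\le L^*+(1-\varepsilon)\Delta$ on a single machine, even if all processing and setup times are 1 and $d_j=r_j$.*

**Proof.** *Construction.* Fix $H\ge2$, and take a $(2H+1)$-uniform hypergraph with $N$ vertices. Put

$$w=4NH,\qquad\lambda=(H+1)w,\qquad T=H\lambda.$$

A *check* is a sequence $(e_0,c_0),\dots,(e_{H-1},c_{H-1})$ of edges $e_h$ and colors $c_h\in\{0,1\}$. A *pass* consists of one *round* for each possible check. The instance has $4T+1$ passes. Successive rounds start $(H+2)T$ apart, the first at time 0.

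There is a *signal family* $(h,v)$ for each $h=0,\dots,H-1$ and each vertex $v$. It releases one job at each of a consecutively numbered sequence of times, called its *ticks*. In a round that starts at $\tau$, its first two ticks are $\tau+h\lambda$ and $\tau+h\lambda+T$.

A time $(H+1)T$ remains until the family's first tick of the next round. We cover it either by $H+1$ steps of length $T$ or by $H$ steps of length $T+\lambda$. We make these choices, and choose the initial tick number, so that the first tick of every round has a number congruent to that round's $c_h$ modulo 2. The choice in the last round is arbitrary.

If $v\in e_h$, then family $(h,v)$ releases a *lot* of $w$ further jobs at its first tick of the round. Finally, there are *fillers*, each of which is one job in a family of its own.

To place the fillers, we define a *nominal load*:

- each tick of each family contributes $3/2$ at its time;
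- each lot contributes $w/2$ at its own tick and $w/2$ at the next;
- each filler contributes 2 at its release date.

All ticks are multiples of $\lambda$. Let the last one be $Z\lambda$. At any one time, the ticks and lots contribute at most $3NH/2+(2H+1)w/2\le\lambda$. At each time $k\lambda$, for $k=0,\dots,Z$, we release the fewest fillers that bring the cumulative nominal load to at least $(k+1)\lambda$. By induction, this load is then less than $(k+1)\lambda+2$. For fixed $H$, the instance has polynomial size.

*A balanced coloring $\varphi$ gives $F_{\max}\le(H+4)\lambda$.* In family $(h,v)$, pair each tick whose number has parity $\varphi(v)$ with the next tick. The first and last ticks may remain single. Form one batch from the jobs of each pair, of each single tick, and of each filler. The *date* of a batch is its latest release date. Process the batches in order of date, each with its setup, from time $\lambda$ onward and without idle time.

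Let $A_k$ be the total length of the batches dated at most $k\lambda$, including setups. We compare it with the cumulative nominal load. For each signal family, the setups and the jobs outside lots deviate by at most $3/2$.

The lots for a given $h$ deviate only between the first and second ticks of a round. In that interval, $A_k$ counts $H$ or $H+1$ of the $2H+1$ lots, so the deviation is $w/2$. Hence

$$|A_k-(k+1)\lambda|\le 3NH/2+Hw/2+2\le\lambda.$$

Put $A_{-1}=0$. A batch dated $k\lambda$ starts no earlier than $\lambda+A_{k-1}\ge k\lambda$, and it ends by $\lambda+A_k\le(k+3)\lambda$. Its jobs were released at most $T+\lambda$ before its date. The schedule is thus feasible, and $F_{\max}\le T+4\lambda$.

*If every coloring has a monochromatic edge, then $F_{\max}>(2H-3)\lambda$.* Suppose that some schedule has $F_{\max}\le2T-3\lambda$. It ends by $Z\lambda+2T$, while the total nominal load is at least $Z\lambda$. The nominal load consists of all processing, the setups of the fillers, and $1/2$ per tick, where the ticks of different families are counted separately. Therefore

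$$\text{total overhead of the signal batches}\le\tfrac12(\text{number of ticks})+2T.\tag{3}$$

A signal batch *touches* a tick of its family if it contains a job released at that tick. It is *regular* if it touches exactly two ticks, these are consecutive, and its overhead is less than 2.

An irregular batch that touches $q$ ticks has overhead at least $q$. This is clear if it touches one tick or two consecutive ticks. Otherwise, the numbers of its extreme ticks differ by some $y\ge2$, and $q\le y+1$. The batch then lasts at least

$$yT-F_{\max}\ge(y-2)T+3\lambda\ge(y+1)\lambda\ge q\lambda.$$

It contains at most $q(w+1)$ jobs, and $\lambda\ge w+2$, so its idle time is at least $q$.

Out of its overhead, let each regular batch pay $1/2$ to each tick it touches, and let each irregular batch pay 1. Call a tick *good* if exactly one batch touches it and that batch is regular. A good tick receives $1/2$, and every other tick receives at least 1. By (3), at most $4T$ ticks are not good. So all ticks of some pass are good.

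In this pass, the ticks of each signal family are alternately batched with the next tick and with the previous tick. Let $\varphi_h(v)$ be the parity of the ticks of $(h,v)$ that are batched with the next tick. For each $h$, the coloring $\varphi_h$ has a monochromatic edge $e_h$, say of color $c_h$. Consider the round of this pass that has this check, and let $\tau$ be its start.

Each lot of this round shares a batch with a job released at or after $\tau+T$. That batch lasts less than $w+3\le\lambda$, so no job of these lots starts before $\tau+T-\lambda$. Together the lots contain $H(2H+1)w\ge2T-\lambda$ jobs. The last of them completes no earlier than $\tau+3T-2\lambda$, although it was released by $\tau+T-\lambda$. Its flow time is at least $2T-\lambda$, a contradiction.

The ratio $(2H-3)/(H+4)$ exceeds $2-\varepsilon$ for large $H$. □

### 4.2. Parallel Machines

With several machines, a family can be made to visit them in rotation. Merging its batches then requires a much longer wait.

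**Theorem 4.** *Fix $m\ge3$ and $0<\varepsilon<1$. On $m$ parallel machines with eligibility restrictions, it is NP-hard to guarantee $L_{\max}\le L^*+(m-2-\varepsilon)\Delta$. This holds even if all setup times are 1, processing times do not depend on the machine, and $d_j=r_j$.*

**Proof.** *Construction.* We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer 1978). We are given $N$ variables and $B$ triples of distinct variables, and we ask for an assignment with exactly one true variable in each triple.

Take an integer $T\ge3N+4$, and put

$$R=mT,\qquad P=2m^2T+1,\qquad Z=2mRBP.$$

Divide the indices $k=0,\dots,Z-1$ into $P$ consecutive *passes*. Divide each pass into $B$ *runs* of $2mR$ consecutive indices, one run for each triple. The multiples of $2m$ in a run are the *checks* of its triple.

Number the machines modulo $m$. Each variable has two *signal families*, a main one and a spare one. For each $k=0,\dots,Z-1$, each signal family has a job numbered $k$, which is released at $kT$ and is eligible on machines $k$ and $k+1$. Its length is 2 if $k$ is a check and the family is the main family of a variable in the checked triple. Otherwise its length is 1.

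For $k=0,\dots,Z$, let $b_k=3N+1$ if $k$ is a check, $b_k=3N+2$ if $k-1$ is a check, and $b_k=3N$ otherwise. At time $kT$, we release one *filler* for each machine. It is eligible only on that machine and has a family of its own. Its length is $T-1-b_k$ on machine $k$, and $T-1$ on the other machines.

*A solution gives $F_{\max}\le T+3N+2$.* Give the main family of a variable parity 0 if the variable is true and parity 1 otherwise. Give the spare family the opposite parity.

From time $kT$, machine $k$ processes one batch for each of the $N$ families that have the parity of $k$. The batch consists of jobs $k-1$ and $k$, as far as these exist. With their setups, these batches take at most $b_k$ time units. Each machine then completes its filler by $(k+1)T$. The bound follows.

*If there is no solution, then $F_{\max}>(m-1)T-6$.* Suppose that some schedule has $F_{\max}\le(m-1)T-6$. All machines finish by $ZT+F_{\max}$. Subtracting all processing and the setups of the fillers, we find that the signal batches have total overhead at most

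$$NZ+3N+m(F_{\max}-T)\le NZ+m^2T.\tag{4}$$

Call a signal batch *regular* if it consists of two consecutively numbered jobs. An irregular batch of $q$ jobs has overhead at least $q$. This is clear for $q=1$. For $q\ge2$, the batch spans $m-2$ consecutive numbers whose jobs are not eligible on its machine. Its extreme job numbers then differ by at least $q+m-3$, so it lasts at least

$$(q+m-3)T-F_{\max}\ge(q-2)T+6\ge3q.$$

Its processing takes at most $2q$ time units, which proves the assertion.

There are $2NZ$ signal jobs. Each accounts for overhead at least $1/2$, and for at least 1 if its batch is irregular. By (4), at most $2m^2T$ jobs lie in irregular batches, so some pass contains none of them.

In this pass, the batches of each signal family are the pairs $\{k-1,k\}$ for all $k$ of one parity, which we call the parity of the family. Since $m\ge3$, such a pair must be processed on machine $k$. Let $E$ be the number of signal families of parity 0. As there is no solution, some triple has $y\ne1$ main families of parity 0.

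Let $k$ be a check of this triple in this pass. Consider the fillers released at $\ell T$ and the pairs $\{\ell-1,\ell\}$, for $\ell=k,\dots,k+2m-1$. Machine 0 receives the pairs with $\ell=k$ and $\ell=k+m$. Machine 1 receives those with $\ell=k+1$ and $\ell=k+m+1$. Including fillers and setups, their loads are $2mT+\xi$ and $2mT-\xi$, respectively, where

$$\xi=\begin{cases}y-1&\text{if }m\text{ is odd},\\ y-1+6(E-N)&\text{if }m\text{ is even}.\end{cases}$$

Since $y-1\in\{-1,1,2\}$, the integer $\xi$ is nonzero. It is the same for all $R$ checks in the run, so one of the two machines receives a load of at least $2mRT+R$ from them.

The jobs involved are released within an interval of length $2mRT$, and at most one of their setups precedes the first of these jobs. Hence $F_{\max}\ge R-1=mT-1$, a contradiction.

Taking $T$ to be a large constant multiple of $N$ keeps the instance polynomial and makes the ratio $((m-1)T-6)/(T+3N+2)$ exceed $m-1-\varepsilon$. □

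## 5. Conclusions

For a fixed number of machines in a hybrid flow shop, the maximum lateness can be brought within any fixed fraction of the longest lead time of the optimum in polynomial time, provided that the setups are shortened by an equally small fraction. With the original setups, and unless P = NP, the threshold for the error is exactly one lead time on a single machine. It is at least $m-2$ lead times on $m\ge3$ parallel machines with eligibility restrictions.

Several questions remain. For $m\ge2$, arbitrarily many families, and the original setups, we have no upper bound of the form $c(m)\Delta$. Theorem 1 does not cover a number of identical machines that is part of the input. Nor does it cover job shops, where the stages cannot be slid apart as in Lemma 1. Finally, the exponents in our running times are large, and we have made no computational experiments. It would be useful to know whether staggered cuts also give an effective decomposition in practice.
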